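# BLOCK TRIANGULAR PRECONDITIONING OF SYMMETRIC SADDLE POINT SYSTEMS WITHOUT A DEFINITE (1,1) BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point systems of flow control and constrained optimization often have a singular or indefinite (1,1) block. Rees and Wathen gave eigenvalue bounds for an inexact block lower-triangular preconditioner when this block is positive definite. We remove that assumption. For nonsingular real symmetric saddle point matrices with zero (2,2) block, preconditioned using two positive definite approximations, we determine exactly which eigenvalues can occur. The data are spectral bounds for the two approximations and any compact set of nonzero reals containing the spectrum of the preconditioned reduced Hessian. When the (1,1) block is positive definite only on the kernel of the constraint, we deduce a necessary and sufficient condition for a damped inexact Uzawa iteration to converge on the whole class. We also show that an explicit scaling then allows conjugate gradients to be used in a non-standard inner product. One inequality in the theorem of Rees and Wathen is shown to be false and is corrected.

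**1. Introduction.** Consider a Stokes flow that is to be steered towards a prescribed velocity and pressure by a body force $\vec u$. A standard formulation is to minimize

$$\tfrac12\|\vec v-\widehat{\vec v}\|_{L^2}^2+\tfrac{\delta}{2}\|p-\widehat p\|_{L^2}^2+\tfrac{\beta}{2}\|\vec u\|_{L^2}^2,\qquad \beta>0,\ \delta\ge0,$$

subject to $-\nabla^2\vec v+\nabla p=\vec u$, $\nabla\cdot\vec v=0$ and a Dirichlet condition. A mixed finite element discretization leads to an optimality system with matrix

$$\mathcal A=\begin{bmatrix}A&C^T\\ C&0\end{bmatrix},\tag{1.1}$$

where

$$A=\mathtt{blkdiag}(Q_v,\delta Q_p,\beta Q_v),\qquad C=\begin{bmatrix}K&B^T&-Q_v\\ B&0&0\end{bmatrix}.\tag{1.2}$$

Here $Q_v$ and $Q_p$ are mass matrices, $K$ is the vector Laplacian and $B$ is the discrete divergence. The Stokes matrix itself also has the form (1.1), with $A=K$ and $C=B$.

Given symmetric positive definite matrices $A_0$ and $S_0$, any matrix of the form (1.1) may be preconditioned by

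$$\mathcal P=\begin{bmatrix}A_0&0\\ C&-S_0\end{bmatrix}.$$

Rees and Wathen [14, Theorem 2.1] study the eigenvalues of $\mathcal T:=\mathcal P^{-1}\mathcal A$ under the assumptions

$$0<\upsilon A_0\le A\le\Upsilon A_0,\qquad \psi S_0\le CA^{-1}C^T\le\Psi S_0,\tag{1.3}$$

where inequalities between symmetric matrices refer to their quadratic forms. Their theorem bounds the real eigenvalues, and states that the others satisfy

$$\sqrt{\upsilon\psi}\le|\lambda|\le\sqrt\Psi,\qquad|\arg\lambda|\le\tan^{-1}\sqrt{\upsilon^{-1}-1}.\tag{1.4}$$

The condition $\upsilon>0$ is a serious restriction. It fails in (1.2) when $\delta=0$, and it fails for nonconvex problems, where second order optimality conditions control $A$ only on $\ker C$. Even when $\delta>0$, a mesh-independent $\upsilon$ and $\Upsilon$ force $A_0$ to behave like a mass matrix. Then $S_0$ must approximate a squared Stokes operator, which is the main difficulty faced in [14].

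We therefore drop all definiteness assumptions on $A$. Sections 2.1 and 2.2 lead to our main result, Theorem 2.1, which gives the exact set of possible eigenvalues under hypotheses that every nonsingular symmetric matrix (1.1) satisfies for suitable data. Section 2.3 turns it into explicit inequalities. Sections 2.4 and 2.5 treat the simple iteration and the conjugate gradient method (CG). In Section 3 we give a counterexample to the first inequality of (1.4), and apply the theory to (1.2).

**2. Solution methods.** The case of positive definite $A$ has been studied in depth, notably by Bramble and Pasciak [3], Zulehner [17], Simoncini [16] and Notay [12, 13]. Their estimates are expressed through the extreme eigenvalues of the preconditioned (1,1) block and Schur complement, as are the recent bounds of Greif, Liesen and Ramme [6]. Such data cannot separate the spectrum from the origin once $\upsilon\le0<\Upsilon$: if $A=\epsilon A_0$ and $\ker C\ne\{0\}$, then $\epsilon$ is an eigenvalue of $\mathcal T$. The behaviour of $A$ on $\ker C$ must enter, as it does in Brezzi's theory [4].

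For block *diagonal* preconditioners this was done by Gould and Simoncini [5], and sharp bounds were found by Krendl, Simoncini and Zulehner [7]. That paper is the closest to ours. We borrow from it the elimination of the component in $\ker C$, and our small extremal matrices generalize its examples. The preconditioned matrix there is self-adjoint, so no complex eigenvalues arise.

For triangular preconditioners, the norm-equivalence approach of Loghin and Wathen [10] bounds the moduli of the eigenvalues. Krzyżanowski [8] treats singular and indefinite blocks by a minimal residual method in a non-standard inner product. Another option is to make $A$ definite by augmentation; see Bradley and Greif [2]. To our knowledge the exact eigenvalue region of $\mathcal T$ for singular or indefinite $A$ has not been determined before.

**2.1. Block lower-triangular preconditioners.** Throughout Section 2, $A$ is any real symmetric $n\times n$ matrix, $C$ is a real $m\times n$ matrix of rank $m\ge1$, and $A_0$ and $S_0$ are symmetric positive definite. The columns of $Z$ form a basis of $\ker C$.

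Fix real numbers $\upsilon<\Upsilon$ of any sign, numbers $0<\psi\le\Psi$, and a nonempty compact set $G\subset[\upsilon,\Upsilon]\setminus\{0\}$. We call a problem *admissible* if

$$\upsilon A_0\le A\le\Upsilon A_0,\tag{2.1}$$

$$\text{the eigenvalues of }(Z^TA_0Z)^{-1}Z^TAZ\text{ lie in }G,\tag{2.2}$$

$$\psi S_0\le CN^{-1}C^T\le\Psi S_0.\tag{2.3}$$

Two choices of $N$ are treated together, distinguished by an index $\theta$:

- $\theta=0$: $N=A_0$, with no restriction on $\upsilon$;
- $\theta=1$: $N=A$, in which case we require $\upsilon>0$.

We read $t^0$ as $1$ for every real $t$.

The setting (1.3) is the case $\theta=1$, $G=[\upsilon,\Upsilon]$. Brezzi's conditions are the case $\theta=0$, $\upsilon=-\Upsilon$, $G=\{g:\alpha\le|g|\le\Upsilon\}$. Recall that $\mathcal A$ is nonsingular precisely when $C$ has full row rank and the reduced Hessian $Z^TAZ$ is nonsingular. Thus admissible problems are nonsingular, and every nonsingular problem is admissible for $\theta=0$ and suitable data.

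Let $\mathcal D=\mathtt{blkdiag}(A_0,S_0)$. Congruence with $\mathcal D^{-1/2}$ preserves admissibility and the eigenvalues of $\mathcal T$, and it turns the $\mathcal D$-norm into the Euclidean norm. In all proofs in this section we therefore take $A_0=I$ and $S_0=I$. Then

$$\|A\|\le\max(|\upsilon|,|\Upsilon|),\qquad\|C\|^2\le\Upsilon^\theta\Psi,\tag{2.4}$$

and

$$\mathcal T=\begin{bmatrix}A&C^T\\ C(A-I)&CC^T\end{bmatrix},\qquad \mathcal A-\lambda\mathcal P=\begin{bmatrix}A-\lambda I&C^T\\ (1-\lambda)C&\lambda I\end{bmatrix}.\tag{2.5}$$

Zero is not an eigenvalue of $\mathcal T$. Eliminating the (2,2) block shows that $\lambda\neq0$ is an eigenvalue if and only if

$$L(\lambda):=A-\lambda I-\frac{1-\lambda}{\lambda}\,C^TC$$

is singular.

**2.2. The eigenvalue region.** We shall compress $L(\lambda)$ to a space that contains all of $\ker C$ and one further direction. This retains hypothesis (2.2), and it turns $A$ into a Hermitian arrowhead matrix

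$$M=\begin{bmatrix}\mathtt{diag}(g_j)&\mathbf b\\ \mathbf b^*&a\end{bmatrix},\qquad g_j\in G,\qquad \upsilon I\le M\le\Upsilon I.\tag{2.6}$$

The diagonal block may be empty. The Schur complement of that block in $M-tI$ is

$$F(t)=a-t-\sum_j\frac{|b_j|^2}{g_j-t}.\tag{2.7}$$

We first identify all such functions. Put $\widehat G=G\cup\{\upsilon,\Upsilon\}$ and

$$f_g(t)=\frac{(\upsilon-t)(\Upsilon-t)}{g-t},$$

with common factors cancelled, so that $f_\upsilon(t)=\Upsilon-t$ and $f_\Upsilon(t)=\upsilon-t$.

If $g_j$ equals $\upsilon$ or $\Upsilon$, then (2.6) forces $b_j=0$, and that row and column can be deleted without changing $F$. So suppose that every $g_j$ lies in $(\upsilon,\Upsilon)$. By the Schur complement criterion, $\upsilon I\le M\le\Upsilon I$ is then equivalent to $F(\upsilon)\ge0\ge F(\Upsilon)$. Moreover,

$$F=\frac{F(\upsilon)}{\Upsilon-\upsilon}f_\upsilon-\frac{F(\Upsilon)}{\Upsilon-\upsilon}f_\Upsilon+\sum_j\frac{|b_j|^2}{(g_j-\upsilon)(\Upsilon-g_j)}f_{g_j}.$$

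Indeed, the two sides have the same poles and residues, so their difference is a polynomial of degree at most one, and it vanishes at $\upsilon$ and $\Upsilon$. The coefficients on the right are nonnegative. They sum to one because $F$ and each $f_g$ equal $-t+O(1)$ at infinity.

Conversely, a finite convex combination of the $f_g$, $g\in\widehat G$, has the form (2.7) with real $a$ and $b_j$ and with $g_j\in G\cap(\upsilon,\Upsilon)$. It also satisfies $F(\upsilon)\ge0\ge F(\Upsilon)$. Hence the functions arising from (2.6) are exactly these convex combinations, and each of them arises from a real $M$.

For $\lambda\notin G$ define

$$H(\lambda)=\operatorname{conv}\left\{\frac{f_g(\lambda)}{f_g(0)^\theta}:g\in\widehat G\right\}\subset\mathbb C.\tag{2.8}$$

When $\theta=1$ we have $f_g(0)=\upsilon\Upsilon/g\ge\upsilon>0$. So $F(0)\ge\upsilon$, and dividing by $F(0)$ simply reweights the convex combination. In both cases, therefore,

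$$H(\lambda)=\{F(\lambda)/F(0)^\theta:\ M\text{ satisfies (2.6)}\}.\tag{2.9}$$

Now take an admissible problem and $\lambda\notin G\cup\{0\}$. Let $V\subset\mathbb C^n$ be any subspace of dimension $n-m+1$ containing $\ker C$. Choose an orthonormal basis of $\ker C$ that diagonalizes the reduced Hessian, and complete it to an orthonormal basis of $V$. By (2.1) and (2.2), the compression of $A$ to $V$ is a matrix (2.6). The compression of $C^TC$ is $\mathtt{diag}(0,\dots,0,s)$ for some $s>0$.

We claim that $\sigma:=s/F(0)^\theta$ lies in $[\psi,\Psi]$. Let $\mathbf z\in V$ be the vector with last coordinate $1$ that is $N$-orthogonal to $\ker C$. Then $\|C\mathbf z\|^2=s$ and $\mathbf z^*N\mathbf z=F(0)^\theta$. Also $N\mathbf z=C^T\mathbf q$ for some $\mathbf q\ne0$. With $S=CN^{-1}C^T$, (2.3) gives

$$\sigma=\frac{\|C\mathbf z\|^2}{\mathbf z^*N\mathbf z}=\frac{\mathbf q^*S^2\mathbf q}{\mathbf q^*S\mathbf q}\in[\psi,\Psi].$$

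The compression $L_V(\lambda)$ of $L(\lambda)$ has the invertible leading block $\mathtt{diag}(g_j-\lambda)$, whose Schur complement is

$$F(0)^\theta\left(\frac{F(\lambda)}{F(0)^\theta}-\sigma\,\frac{1-\lambda}{\lambda}\right).\tag{2.10}$$

If $\lambda$ is an eigenvalue, we choose $V$ to contain a null vector of $L(\lambda)$. Then $L_V(\lambda)$ is singular, (2.10) vanishes, and $\sigma(1-\lambda)/\lambda\in H(\lambda)$ by (2.9).

Conversely, suppose that $\sigma(1-\lambda)/\lambda\in H(\lambda)$ with $\sigma\in[\psi,\Psi]$. By Carathéodory's theorem three values of $g$ suffice in (2.8). So this point equals $F(\lambda)/F(0)^\theta$ for a real matrix (2.6) of order at most four. Take $A=M$ and $C=[0\ \cdots\ 0\ \sqrt s]$ with $s=\sigma F(0)^\theta$. Then $CN^{-1}C^T=\sigma$, so the problem is admissible, and $\lambda$ is an eigenvalue because (2.10) vanishes. Each $\lambda\in G$ also occurs: take $A=\lambda I_2$ and $C=[0\ \ (\psi\lambda^\theta)^{1/2}]$.

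Finally, let $\Delta(\lambda)$ be the distance between $H(\lambda)$ and the segment $\{\sigma(1-\lambda)/\lambda:\psi\le\sigma\le\Psi\}$. Both sets are compact and vary continuously on $\mathbb C\setminus(G\cup\{0\})$, so $\Delta$ is continuous there. Since $0\notin G$, we have $\Delta(\lambda)\to\infty$ as $\lambda\to0$. The set $G\cup\{\Delta=0\}$ of possible eigenvalues is therefore closed, and it is bounded by (2.4) and (2.5). This establishes our main result.

**THEOREM 2.1.** *The set of all eigenvalues of $\mathcal P^{-1}\mathcal A$, taken over all problems satisfying (2.1)–(2.3), is*

$$\Lambda=G\ \cup\ \left\{\lambda\in\mathbb C\setminus(G\cup\{0\}):\ \sigma\,\frac{1-\lambda}{\lambda}\in H(\lambda)\ \text{ for some }\sigma\in[\psi,\Psi]\right\},$$

*where $H(\lambda)$ is given by (2.8). This set is compact and does not contain $0$. Each of its points is an eigenvalue of an admissible problem with $m=1$ and $n\le4$.*

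**2.3. Explicit bounds.** For non-real $\lambda$ the map $g\mapsto f_g(\lambda)/f_g(0)^\theta$ is a Möbius transformation with a non-real pole. So $H(\lambda)$ is the convex hull of a subset of a circle, and each gap in $\widehat G$ contributes one chord to its boundary.

Consider first the case relevant to minimization, $G=[\alpha,\Upsilon]$ with $\alpha>0$. We claim that $H(\lambda)$ is the union of the segments joining the point with index $\upsilon$ to the points with indices $g\in G$. For non-real $\lambda$ this holds because the latter points form an arc of a circle through the former. For real $\lambda\notin G$ it holds because they form an interval of the real line.

The convex combinations of $f_\upsilon$ and $f_g$ are

$$F(t)=\frac{(\Upsilon-t)(k-t)}{g-t},\qquad\upsilon\le k\le g.$$

Substituting this into (2.10) and clearing denominators gives the cubic below. Zero is never one of its roots, and each $\lambda\in G$ is a root for $k=g=\lambda$. We obtain:

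**COROLLARY 2.2.** *Let $G=[\alpha,\Upsilon]$ with $\alpha>0$. Then $\Lambda$ is the set of all roots of the equations*

$$\lambda(\lambda-k)(\lambda-\Upsilon)=\sigma\left(\frac{k\Upsilon}{g}\right)^{\theta}(\lambda-1)(\lambda-g),\tag{2.11}$$

*where $\alpha\le g\le\Upsilon$, $\upsilon\le k\le g$ and $\psi\le\sigma\le\Psi$.*

Suppose that (2.11) has roots $\lambda,\bar\lambda,\mu$ with $\lambda$ non-real. Evaluating the cubic at $0$ and at $1$ gives

$$|\lambda|^2\mu=\sigma g^{1-\theta}(k\Upsilon)^\theta>0,\qquad \mu=1+\frac{(1-k)(\Upsilon-1)}{|1-\lambda|^2}.$$

Using $k\ge\upsilon$, $g\ge\alpha$ and $\sigma\ge\psi$, we get a lower bound for the modulus.

**COROLLARY 2.3.** *Let $G=[\alpha,\Upsilon]$ with $\alpha>0$, and let $\upsilon\le1\le\Upsilon$. Then every non-real eigenvalue satisfies*

$$|\lambda|^2\left(1+\frac{(1-\upsilon)(\Upsilon-1)}{|1-\lambda|^2}\right)\ge\begin{cases}\alpha\psi,&\theta=0,\\ \upsilon\Upsilon\psi,&\theta=1.\end{cases}\tag{2.12}$$

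For $\theta=1$ and $\Upsilon=1$ this is the first inequality of (1.4). For $\Upsilon>1$ that inequality can fail, as Example 3.1 shows, and (2.12) replaces it.

The region is especially simple if $\theta=0$ and $\Upsilon=1$, which can always be arranged by scaling $A_0$. Then (2.11) has the root $1$, and its other roots solve

$$\lambda^2-(k+\sigma)\lambda+\sigma g=0.\tag{2.13}$$

A non-real root has $|\lambda|^2=\sigma g\le\sigma$ and $2\operatorname{Re}\lambda=k+\sigma$. Hence $|\lambda|^2\ge\alpha\psi$ and

$$\max(\psi,|\lambda|^2)\le\min(\Psi,\,2\operatorname{Re}\lambda-\upsilon).\tag{2.14}$$

Conversely, given these two inequalities, put

$$\sigma=\max(\psi,|\lambda|^2),\qquad g=|\lambda|^2/\sigma,\qquad k=2\operatorname{Re}\lambda-\sigma.$$

Then $\sigma\in[\psi,\Psi]$, $g\in[\alpha,1]$ and $k\ge\upsilon$. Also $k\le g$, because $2|\lambda|\le\sigma+g$. So $\lambda\in\Lambda$.

Now keep $\theta=0$ and $\Upsilon=1$, but allow an indefinite reduced Hessian by taking $\upsilon=-1$ and $G=\{g:\alpha\le|g|\le1\}$. For non-real $\lambda$ the condition of Theorem 2.1 becomes

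$$w:=-\frac{\sigma}{\lambda(1+\lambda)}\in\operatorname{conv}\left\{\frac1{g-\lambda}:g\in G\right\}.$$

The points $1/(g-\lambda)$ lie on the boundary of the disc $|w|^2\le\operatorname{Im}w/\operatorname{Im}\lambda$. For real $c$, the real affine function

$$\ell_c(w)=1+\frac{\operatorname{Im}\big((\lambda^2-c^2)w\big)}{\operatorname{Im}\lambda}$$

takes the value $(g^2-c^2)/|g-\lambda|^2$ at $1/(g-\lambda)$. The convex hull is therefore the part of the disc where $\ell_1\le0\le\ell_\alpha$.

For our point $w$, membership of the disc means $\sigma\le1+2\operatorname{Re}\lambda$, and

$$\ell_c(w)=1-\sigma\left(\frac{c^2}{|\lambda|^2}+\frac{1-c^2}{|1+\lambda|^2}\right).$$

Thus $\ell_1(w)\le0$ says $\sigma\ge|\lambda|^2$, while the other two conditions bound $\sigma$ from above. It suffices to test $\sigma=\max(\psi,|\lambda|^2)$. For this value, the disc condition together with $\sigma\le\Psi$ is (2.14). If $\sigma=|\lambda|^2$, then $\ell_\alpha(w)\ge0$ follows automatically, since (2.14) implies $|1+\lambda|>|\lambda|$. Writing out (2.14) gives the following description.

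**COROLLARY 2.4.** *Let $\theta=0$, $\Upsilon=1$ and $0<\alpha\le1$. In each of the two cases below, a non-real $\lambda$ belongs to $\Lambda$ if and only if*

$$|\lambda|^2\le\Psi,\qquad|1-\lambda|^2\le1-\upsilon,\qquad2\operatorname{Re}\lambda\ge\upsilon+\psi,$$

*and one further inequality holds.*

*(a) If $G=[\alpha,1]$, it is $|\lambda|^2\ge\alpha\psi$.*

*(b) If $\upsilon=-1$ and $G=[-1,-\alpha]\cup[\alpha,1]$, it is*

$$\frac{\alpha^2}{|\lambda|^2}+\frac{1-\alpha^2}{|1+\lambda|^2}\le\frac1\psi .$$

**2.4. Convergence of the simple iteration.** We turn to the damped inexact Uzawa iteration

$$\mathbf x^{(j+1)}=\mathbf x^{(j)}+\omega\mathcal P^{-1}\big(\mathbf f-\mathcal A\mathbf x^{(j)}\big),\qquad\omega>0.\tag{2.15}$$

As $\mathcal T$ is not normal, its eigenvalues alone do not give an error bound that is uniform in the dimension. The argument of Section 2.2, however, also controls the resolvent.

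Let $\Gamma$ be a compact set disjoint from $\Lambda\cup\{0\}$, and let $\lambda\in\Gamma$. Given any $\mathbf x\in\mathbb C^n$, choose $V$ to contain it, so that $\|L(\lambda)\mathbf x\|\ge\|L_V(\lambda)\mathbf x\|$. The matrix $L_V(\lambda)$ has three properties:

- the inverse of its leading block has norm at most $1/\operatorname{dist}(\Gamma,G)$;
- its border has norm at most $\|A\|$;
- the Schur complement (2.10) has modulus at least $\upsilon^\theta\min_\Gamma\Delta>0$.

Block inversion bounds $\|L_V(\lambda)^{-1}\|$, and hence $\|L(\lambda)^{-1}\|$, in terms of $\Gamma$ and the data only. By (2.4) and block inversion in (2.5), the same is true of $(\mathcal T-\lambda I)^{-1}=(\mathcal A-\lambda\mathcal P)^{-1}\mathcal P$.

Put $\xi=\max_{\lambda\in\Lambda}|1-\omega\lambda|$ and let $\eta>\xi$. After decreasing $\eta$ slightly if necessary we have $\eta\ne1$, so the circle $\Gamma=\{\lambda:|1-\omega\lambda|=\eta\}$ encloses $\Lambda$ and avoids $0$. Cauchy's formula

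$$(I-\omega\mathcal T)^j=\frac1{2\pi i}\oint_\Gamma(1-\omega\lambda)^j(\lambda I-\mathcal T)^{-1}\,d\lambda$$

then bounds the left side by a constant times $\eta^j$. Since $\Lambda$ is compact, $\xi<1$ for some $\omega>0$ exactly when $\Lambda$ lies in the open right half-plane.

This last condition can be decided explicitly when $\theta=0$, $G=[\alpha,\Upsilon]$ and $\upsilon\le0<\alpha$. By the Routh–Hurwitz criterion, all roots of (2.11) have positive real part if and only if

$$k+\Upsilon+\sigma>0\quad\text{and}\quad(k+\Upsilon+\sigma)\left(\frac{k\Upsilon}{\sigma}+1+g\right)>g.\tag{2.16}$$

Suppose that (2.16) holds at the two triples $(k,g,\sigma)=(\upsilon,\Upsilon,\psi)$ and $(\upsilon,\alpha,\psi)$. It is affine in $g$, so it holds at $(\upsilon,g,\psi)$ for all $g\in G$, and both factors are positive there. Neither factor decreases on passing to $k\ge\upsilon$ and $\sigma\ge\psi$, because $k/\sigma\ge\upsilon/\sigma\ge\upsilon/\psi$. So only these two triples need to be checked. At the first of them the cubic factorizes as

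$$(\lambda-\Upsilon)\big(\lambda^2-(\upsilon+\psi)\lambda+\psi\big),\tag{2.17}$$

and the condition is $\upsilon+\psi>0$. We arrive at the following extension of [14, Corollary 2.2].

**THEOREM 2.5.** *(a) Let $\omega>0$ and $\xi=\max_{\lambda\in\Lambda}|1-\omega\lambda|$. For every $\eta>\xi$ there is a constant $c$, depending only on $\eta$, $\omega$ and the data in (2.1)–(2.3), such that every admissible problem satisfies*

$$\|(I-\omega\mathcal P^{-1}\mathcal A)^j\|_{\mathcal D}\le c\,\eta^j,\qquad j\ge0.$$

*For some admissible problem the iteration matrix has spectral radius $\xi$.*

*(b) Let $\theta=0$, $G=[\alpha,\Upsilon]$ and $\upsilon\le0<\alpha$. There is an $\omega>0$ for which (2.15) converges on all admissible problems if and only if*

$$\upsilon+\psi>0\quad\text{and}\quad(\upsilon+\Upsilon+\psi)\big(\upsilon\Upsilon+(1+\alpha)\psi\big)>\alpha\psi .$$

Both inequalities in (b) hold automatically when $\upsilon=0$, so a semidefinite $A$ places no condition on the scaling of the blocks. When $\upsilon<0$ they hold for all sufficiently large $\psi$, which can be achieved by scaling $S_0$ down. In neither case does $A$ have to be augmented.

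**2.5. Conjugate gradients in a non-standard inner product.** The method of Bramble and Pasciak [3] uses the bilinear form given by

$$\mathcal H=\mathtt{blkdiag}(A-A_0,S_0).$$

It requires $A>A_0$, which no scaling can achieve if $A$ is singular or indefinite. We scale in the opposite direction. Let $\theta=0$ and $G=[\alpha,\Upsilon]$ with $0<\alpha\le\Upsilon\le1$, and put

$$r=\sqrt{1-\upsilon},\qquad\gamma=1+r.$$

Suppose that $\psi\ge\gamma^2$. Raising $\Upsilon$ to $1$ only enlarges the class, so each eigenvalue is $1$ or a root of (2.13). For $\sigma\ge\psi$ we have

$$k+\sigma-2\sqrt{\sigma g}\ \ge\ \upsilon+\sigma-2\sqrt\sigma=(\sqrt\sigma-1)^2-r^2\ge0,$$

so both roots are real and positive. Their product is $\sigma g$ and their sum is at most $\sigma+g$, so they lie in $[g,\sigma]$. Therefore $\Lambda\subset[\alpha,\Psi]$. When $\Upsilon=1$, the choice $k=g=\alpha$, $\sigma=\Psi$ gives both end points.

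Conversely, let $\upsilon\le0$, so that $r\ge1$. The roots of (2.17) are real and positive only if $(\sqrt\psi-1)^2\ge r^2$, and this forces $\psi\ge\gamma^2$.

To use CG we also need an inner product, and $\mathcal H$ is now indefinite. Following an idea of Benzi and Simoncini [1] and Liesen and Parlett [9], we shift it, setting

$$\mathcal H_\gamma=\mathcal H(\mathcal T-\gamma I).$$

By (2.5) both $\mathcal H$ and $\mathcal H\mathcal T$ are symmetric, and hence so is $\mathcal H\mathcal T^2=\mathcal T^T\mathcal H\mathcal T$. Thus $\mathcal H_\gamma$ and $\mathcal H_\gamma\mathcal T$ are symmetric.

Assume now that $\Upsilon<1$ and $\psi>\gamma^2$. Write $D=I-A$, so that $(1-\Upsilon)I\le D\le r^2I$. The quadratic form of $\mathcal H_\gamma$ at $(\mathbf x,\mathbf y)$ is $J-\gamma\|\mathbf y\|^2$, where

$$J=\|D\mathbf x-C^T\mathbf y\|^2+r\,\mathbf x^TD\mathbf x .$$

The triangle and Cauchy–Schwarz inequalities give

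$$\sqrt\psi\,\|\mathbf y\|\le\|C^T\mathbf y\|\le\|D\mathbf x-C^T\mathbf y\|+r\sqrt{\mathbf x^TD\mathbf x}\le\sqrt{\gamma J}.$$

So the form lies between $(1-\gamma^2/\psi)J$ and $J$. Furthermore,

$$\max\Big\{r(1-\Upsilon)\|\mathbf x\|^2,\ \frac\psi\gamma\|\mathbf y\|^2\Big\}\le J\le(2r^4+r^3)\|\mathbf x\|^2+2\Psi\|\mathbf y\|^2 .$$

Together with the classical CG estimate, these bounds prove the next result.

**THEOREM 2.6.** *Let $\theta=0$ and $G=[\alpha,\Upsilon]$ with $0<\alpha\le\Upsilon\le1$, and put $\gamma=1+\sqrt{1-\upsilon}$.*

*(a) If $\psi\ge\gamma^2$ then $\Lambda\subset[\alpha,\Psi]$, and both end points are attained when $\Upsilon=1$. If $\upsilon\le0$, the condition $\psi\ge\gamma^2$ is also necessary for $\Lambda\subset(0,\infty)$.*

*(b) Suppose that $\psi>\gamma^2$ and $\Upsilon<1$. Then $\mathcal H_\gamma$ is symmetric positive definite and spectrally equivalent to $\mathcal D$, with constants depending only on $\upsilon,\Upsilon,\psi,\Psi$. The matrix $\mathcal P^{-1}\mathcal A$ is self-adjoint and positive definite in the $\mathcal H_\gamma$ inner product. The errors of CG in this inner product satisfy*

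$$\|\mathbf e^{(j)}\|_{\mathcal H_\gamma\mathcal T}\le2\left(\frac{\sqrt{\Psi/\alpha}-1}{\sqrt{\Psi/\alpha}+1}\right)^{j}\|\mathbf e^{(0)}\|_{\mathcal H_\gamma\mathcal T}.$$

The method needs no products with $A_0$ or $S_0$, so these may be defined implicitly, for instance by multigrid. Indeed, if $\mathbf z=\mathcal P^{-1}\mathbf s$, then

$$\mathcal H\mathbf z=(A\mathbf z_1-\mathbf s_1,\ C\mathbf z_1-\mathbf s_2).$$

For a preconditioned residual $\mathbf z$ and a search direction $\mathbf p$, CG requires the numbers $(\mathcal H\mathbf z)^T(\mathcal T\mathbf z-\gamma\mathbf z)$ and $(\mathcal H\mathcal T\mathbf p)^T(\mathcal T\mathbf p-\gamma\mathbf p)$. The vectors $\mathcal A\mathbf p$ and $\mathcal T\mathbf p$ can be updated from $\mathcal A\mathbf z$ and $\mathcal T\mathbf z$ by the recurrence for $\mathbf p$. Each step therefore costs one solve with $A_0$ and one with $S_0$.

Schöberl and Zulehner [15] obtained a CG method for semidefinite $A$ with the same direction of scaling. Their preconditioner is a full block factorization, each application of which involves two solves with $A_0$. Theorem 2.6 uses only the triangular preconditioner, and it allows $A$ to be indefinite.

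**3. Examples.** We begin with a small problem that satisfies all the hypotheses of [14, Theorem 2.1].

**EXAMPLE 3.1.** *Let $A=I_2$, $A_0=\mathtt{diag}(2,\tfrac12)$, $C=[1\ \ 1]$ and $S_0=\tfrac{22}{15}$.*

Here (1.3) holds with $\upsilon=\frac12$, $\Upsilon=2$ and $\psi=\Psi=\frac{15}{11}$. The eigenvalues of $\mathcal T$ are the roots of

$$44\lambda^3-185\lambda^2+179\lambda-60=(\lambda-3)(44\lambda^2-53\lambda+20).$$

The quadratic factor has non-real roots, for which

$$|\lambda|^2=\tfrac{5}{11}<\tfrac{15}{22}=\upsilon\psi .$$

So the first inequality of (1.4) is false. Its proof in [14] bounds $\mathbf x^*C^TS_0^{-1}C\mathbf x/\mathbf x^*A\mathbf x$ below by $\psi$, and this can fail when $\mathbf x$ is not $A$-orthogonal to $\ker C$. The same roots have $|1-\lambda|^2=\frac14$, so they satisfy the corrected bound (2.12) with equality.

Our second example is the control problem of Section 1. We write $X\sim Y$ for spectral equivalence. The constants in such equivalences, and the positive constants denoted by $c$, are independent of the mesh size, $\beta$ and $\delta$.

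**EXAMPLE 3.2.** *Consider (1.2) with $\beta>0$, $\delta\ge0$ and pressures of mean zero. Assume the Poincaré inequality $Q_v\le cK$ and the stability condition $BK^{-1}B^T\sim Q_p$. Given symmetric positive definite $K_0\sim K$, $Q_0\sim Q_p$ and $R_0\sim Q_v$, put $\tau=1+\beta+\delta$ and*

$$A_0=a\tau\,\mathtt{blkdiag}(K_0,Q_0,R_0),\qquad S_0=\frac b\tau\,\mathtt{blkdiag}(K_0,Q_0).$$

These blocks represent the natural norms of the problem, a standard choice for block diagonal preconditioning [11]. They fall outside the scope of (1.3): the smallest eigenvalue of $A_0^{-1}A$ tends to zero under mesh refinement, and it equals zero if $\delta=0$.

Let $\mathcal K$ be the Stokes matrix, $E=\mathtt{blkdiag}(K,Q_p)$ and $\widehat A=\mathtt{blkdiag}(E,Q_v)$. The eigenvalues of $E^{-1}\mathcal K$ are $1$ and $\frac12(1\pm\sqrt{1+4\mu})$, where $\mu$ ranges over the eigenvalues of $Q_p^{-1}BK^{-1}B^T$. Hence $\mathcal KE^{-1}\mathcal K\sim E$. With the Poincaré inequality this gives

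$$0\le A\le c\tau\widehat A,\qquad C\widehat A^{-1}C^T=\mathcal KE^{-1}\mathcal K+\mathtt{blkdiag}(Q_v,0)\sim E.$$

If $\mathbf x=(\mathbf y,\mathbf u)\in\ker C$, then $\mathcal K\mathbf y=(Q_v\mathbf u,\mathbf 0)$, and so

$$\mathbf y^TE\mathbf y\le c\,\mathbf u^TQ_vK^{-1}Q_v\mathbf u\le c\,\mathbf u^TQ_v\mathbf u .$$

It follows that $\mathbf x^TA\mathbf x\ge\beta\,\mathbf u^TQ_v\mathbf u\ge c\beta\,\mathbf x^T\widehat A\mathbf x$ on $\ker C$.

Now fix $a$ large enough and then $b>0$ small enough, both independently of the mesh size, $\beta$ and $\delta$. The problem is then admissible with

$$\theta=0,\qquad\upsilon=0,\qquad\Upsilon=\tfrac12,\qquad\psi=5,\qquad\Psi\le c,\qquad G=[c\beta/\tau,\tfrac12].$$

Theorem 2.6 applies with $\gamma=2$. The eigenvalues are real and positive, and CG reduces the error by a factor $\epsilon\in(0,1)$ in

$$O\Big(\sqrt{(1+\beta+\delta)/\beta}\,\log(2/\epsilon)\Big)$$

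steps, independently of the mesh size. Each step applies $K_0^{-1}$ twice. There is no inner Uzawa iteration, and the accuracy of $K_0$ need not increase as the mesh is refined. The bound does depend on $\beta$ and $\delta$; for $\delta=0$, a block diagonal preconditioner that is robust in $\beta$ is given in [18].

**4. Conclusions.** We have found the exact eigenvalue region of the inexact block lower-triangular preconditioner for symmetric saddle point matrices with zero (2,2) block, with no definiteness assumption on the (1,1) block. The result contains the setting of Rees and Wathen as a special case, and corrects their lower bound for the complex eigenvalues.

When the (1,1) block is positive definite only on the kernel of the constraint, the region gives the exact condition for a damped Uzawa iteration to converge on the whole class. If also $A\le A_0$, it gives the exact scaling threshold for a real positive spectrum, and CG can be used once both scalings are strict. For Stokes control this yields a mesh-independent method that avoids the squared Stokes operator. We have not compared that method with existing ones numerically, and we have not treated a nonzero (2,2) block.
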